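# Reconstructing Similar Training Samples from Model Gradient: A Jump at Width $d/\pi_{\min}^4$

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Lee and Lei reconstruct $B$ inputs in $\mathbb R^d$ from one gradient of a random two-layer network of width $m\gtrsim d/\pi_{\min}^4$, with error $\pi_{\min}^{-2}\sqrt{d/m}$. Here $\pi_{\min}$ is the least singular value of the data. We determine how far this dependence on the data can be improved when the gradient carries Gaussian noise of constant size.

For tanh and sigmoid, the width condition is optimal even with unlimited computation, and the minimax error jumps there. Below it, the error is at least $m^{-1/(2B)}$, which is nearly constant for batches of logarithmic size. Above it, the optimal error is $\pi_{\min}^{-1}\sqrt{d/m}+\pi_{\min}^{-2}/\sqrt m$, and we attain it in polynomial time. For ReLU, width $d/\pi_{\min}^3$ suffices and the optimal error is $\pi_{\min}^{-1/2}\sqrt{d/m}$. All rates hold up to factors polynomial in $B$ and $\log m$.

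## 1 Introduction

A private batch often contains samples that resemble one another, such as consecutive video frames or repeated scans of one patient. Its data matrix then has a small least singular value $\pi_{\min}$. The guarantee of Wang, Lee and Lei (2023, Theorem 5.1) is very sensitive to this quantity:

$$
m\ge\tilde\Omega\big(d/\pi_{\min}^4\big)\quad\Longrightarrow\quad \text{error}\le\tilde O\big(\pi_{\min}^{-2}\sqrt{d/m}\big).\tag{1.1}
$$

They also argue that gradient noise of constant size leaves (1.1) intact. For noisy gradients, Liu et al. (2025) give a lower bound of order $\sqrt{d/m}$, which matches (1.1) on well-conditioned data. The powers of $\pi_{\min}$ come from the perturbation analysis of one algorithm, and we know of no lower bound that accounts for them. This leaves two questions.

**Question 1:** *Is width $d/\pi_{\min}^4$ needed by every attack, or only by the tensor method?*

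For tanh and sigmoid, every attack needs it. One might expect a narrower network to lose only the details of size $\pi_{\min}$ that make the samples linearly independent. We show that it also loses the coarse positions of the samples, even when these lie in a plane known to the attacker.

**Question 2:** *Once the network is wide enough, is the error in (1.1) optimal?*

It is not. At the critical width, (1.1) gives an error of order one, while the optimal error is already about $\pi_{\min}+d^{-1/2}$. Together, the two answers show that a polylogarithmic increase in width can reduce the error by a power of $d$.

Our contributions are the following.

- We prove that below width $d/\pi_{\min}^4$ the minimax error is $\tilde\Omega(m^{-1/(2B)})$. The main tool is a total variation bound showing that two moment-matched batches stay indistinguishable after their samples are randomly perturbed, even when the perturbation itself is easy to detect.
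- Above that width, we give a polynomial-time attack with error $\tilde O(\pi_{\min}^{-1}\sqrt{d/m}+\pi_{\min}^{-2}/\sqrt m)$. We prove that both terms are necessary for $m\le d^{B-1}$.
- For ReLU, we show that both exponents in (1.1) can be lowered, and we find the optimal error for $m\ge\tilde\Omega(d/\pi_{\min}^3)$.

## 2 Related Work

**Gradient Inversion.** Zhu et al. (2019) recover data by matching gradients. Dimitrov et al. (2024) recover batches exactly using low rank and ReLU sparsity. The closest works to ours are Wang et al. (2023), whose model we use, and Liu et al. (2025), who compare defenses through bounds that match in $d$ and $m$. Shen et al. (2026) study identifiability from trained weights. Cairney-Leeming et al. (2026) find a sharp reconstruction transition under differential privacy, governed by the privacy budget. Our transition is governed by the conditioning of the batch.

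**Mixtures and Shallow Networks.** Moment matching is the standard source of lower bounds for mixtures (Moitra and Valiant, 2010; Heinrich and Kahn, 2018). Diakonikolas et al. (2020) use equally spaced directions for the same purpose in networks. Doss et al. (2023) obtain the rate $(d/n)^{1/4}+n^{-1/(4k-2)}$ for mixtures of $k$ Gaussians without separation. Our pair construction in Appendix A.4 is the analogue of their symmetric two-component example. Their slow term comes from collinear centers, which the assumption $\pi_{\min}>0$ excludes. We determine how much linear independence is needed to remove such a term.

**Tensor Decomposition.** Linear independence is the usual assumption behind spectral methods (Hsu and Kakade, 2013; Zhong et al., 2017), and random perturbation is a usual way to obtain it (Bhaskara et al., 2014). Our attack uses Jennrich's matrix pencil (Harshman, 1970) and pairs nearby projections as in Kalai et al. (2010). It finds the span of the data by using directions already found to expose new ones, as in staircase learning (Abbe et al., 2022).

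**Cumulant Expansions.** Nourdin and Peccati (2010) compute cumulants by iterating a Gaussian covariance identity, and we use their recursion. Schramm and Wein (2022) use cumulants to bound low-degree estimators under additive Gaussian noise. We control the remainder of the expansion, so our bound applies to all estimators.

## 3 Preliminaries

**Notation:** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{L^2}$ for the norm under $N(0,I_d)$. The projections onto a subspace $V$ and its complement are $P_V$ and $P_V^\perp$. The positive constants $c,C,C_0,d_0$ depend only on the activation and the noise level, and $c,C$ may change from line to line. We put $Q=B\log m$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide factors $Q^{C}$.

**Setup:** The network is $f(x)=\sum_{j=1}^m a_j\sigma(w_j^\top x)$. It is queried at $a_j=1/m$ and independent $w_j\sim N(0,I_d)$, which form the rows of $W$. A batch $S=\{(x_i,y_i)\}_{i=1}^B$ has residuals $r_i=f(x_i)-y_i$. The gradient $G$ of $\frac12\sum_i r_i^2$ has blocks

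$$
G_{a_j}=\sum_{i}r_i\,\sigma(w_j^\top x_i),\qquad G_{w_j}=\frac1m\sum_i r_i\,\sigma'(w_j^\top x_i)\,x_i .
$$

The attacker sees $W$ and the whole noisy gradient $G+\tau\xi$, where $\xi$ is standard Gaussian and $\tau>0$ is a fixed constant. We write $Y_j$ for the observed value of $G_{a_j}$.

Let $\mathcal S_\rho$ be the set of batches with $\|x_i\|=1$, $y_i\in\{\pm1\}$ and $\pi_{\min}\ge\rho$, where $\pi_{\min}$ is the $B$-th singular value of $X=[x_1,\dots,x_B]$. The error is the pseudometric

$$
\operatorname{err}(X,\hat X)=\min\Big(\frac1B\sum_i\|x_i-s_i\hat x_{\varsigma(i)}\|^2\Big)^{1/2},
$$

minimized over permutations $\varsigma$ and signs $s_i$. Signs must be ignored because, for tanh, $(x,y)$ and $(-x,-y)$ have the same gradient.

The **minimax error** $R$ is the infimum of all $t$ for which some attack satisfies $\Pr(\operatorname{err}\le t)\ge0.9$ on every batch in $\mathcal S_\rho$.

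Let $\mu_k=\mathbb E[\sigma(Z)\mathrm{He}_k(Z)]$, where $Z\sim N(0,1)$ and $\mathrm{He}_k$ is the Hermite polynomial. Define

$$
r_i^*=\mu_0-y_i,\qquad g_S(w)=\sum_i r_i^*\sigma(w^\top x_i),\qquad T_k=\sum_i r_i^*x_i^{\otimes k}.
$$

We write $T_3(v)=\sum_i r_i^*(v^\top x_i)x_ix_i^\top$ for the slice of $T_3$ along $v$.

## 4 Method

### 4.1 Hard Batches

Fix a small $\delta>0$. For a phase $\phi$, set

$$
t_i(\phi)=\delta\cos(\phi+2\pi i/B),\qquad i\in[B].\tag{4.1}
$$

The sum of a trigonometric polynomial of degree less than $B$ over $B$ equally spaced angles does not depend on their phase. So the first $B-1$ power sums of the $t_i$ do not depend on $\phi$.

We place the samples at angles $t_i$ on a circle and perturb them in the remaining $D=d-2$ coordinates. With $\beta=4\rho$ and independent $u_i\sim N(0,I_D/D)$, let

$$
\tilde x_i=\big(\sqrt{1-\beta^2}\cos t_i,\ \sqrt{1-\beta^2}\sin t_i,\ \beta u_i\big),\qquad x_i=\tilde x_i/\|\tilde x_i\|,\qquad y_i=1.\tag{4.2}
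$$

The perturbation gives $\pi_{\min}\ge\rho$ with high probability. We will show that $\phi=0$ and $\phi=\pi/B$ cannot be distinguished until $m$ is about $d/\rho^4$.

The perturbation cannot be treated as a small error term. Already at width about $d/\rho^2$, the first moment $T_1$ lets the attacker estimate $\sum_i u_i$. We therefore compare the two perturbed distributions directly.

### 4.2 The Attack

For tanh and sigmoid we have $\mu_2=0$, so Stein's lemma gives no estimate of $T_2$. Wang et al. (2023, Remark 3) replace it by a slice $T_3(v)$. For a random unit vector $v$, however, the weights $r_i^*v^\top x_i$ of this slice are only of order $d^{-1/2}$.

We find good slices by starting from $T_1$ and growing a subspace. We then read the samples from eigenvalues alone, which requires no lower bound on the eigenvalue gaps. Below, $H_3(w)_{abc}=w_aw_bw_c-w_a\delta_{bc}-w_b\delta_{ac}-w_c\delta_{ab}$.

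**Algorithm 1.**

1. **Moments.** Take disjoint blocks $0,\dots,2B+3$ of $n=\lfloor cm/B^3\rfloor$ neurons each. From block $0$, form $\hat T_1=\frac1{\mu_1n}\sum_jY_jw_j$. From each block $t\ge1$, form $\hat T^{(t)}=\frac1{\mu_3n}\sum_jY_jH_3(w_j)$.
2. **Subspace.** Set $V_0=\operatorname{span}(\hat T_1)$. For $t=1,\dots,2B+2$, take an orthonormal basis $v_1,\dots,v_k$ of $V_{t-1}$. Let $U_t$ be the top-$B$ left singular space of $[\hat T^{(t)}(v_1)\,|\cdots|\,\hat T^{(t)}(v_k)]$, and set $V_t=V_{t-1}+U_t$.
3. **Pencil.** Let $U\in\mathbb R^{d\times B}$ be an orthonormal basis of $U_{2B+2}$, and put $\hat A_v=U^\top\hat T^{(2B+3)}(Uv)\,U$. Draw independent $p,q\sim N(0,I_B)$. Let $\lambda_1(v)\le\dots\le\lambda_B(v)$ be the real parts of the eigenvalues of $\hat A_p^{-1}\hat A_v$.
4. **Output.** With $s=1/(100B^2)$, define $\hat z_i\in\mathbb R^B$ by $\hat z_{il}=(\lambda_i(q+se_l)-\lambda_i(q))/s$. Return $\hat x_i=U\hat z_i/\|\hat z_i\|$.

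## 5 Theoretical Analysis

Throughout, $3\le B\le d^{1/4}$, $m\ge d\ge d_0$ and $0<\rho\le1/2$. Complete proofs are in Appendix A.

**Assumption 5.1.**

- **Smoothness:** For some $A\ge1$, $\|\sigma^{(k)}\|_\infty\le A^kk!$ for all $k\ge1$.
- **Non-degeneracy:** $|\mu_0|<1$ and $\mu_1\mu_3\ne0$.

Tanh and sigmoid are bounded and holomorphic on a strip, so Cauchy's estimates give smoothness. Their derivatives are positive and strictly decreasing in $|z|$, so $\mu_1>0$ and $\mu_3=\mathbb E[\sigma'(Z)(Z^2-1)]<0$. The lower bounds use only smoothness, so they also cover softplus and GELU.

**Theorem 5.1 (Main theorem).** *Under Assumption 5.1, there is a constant $C_0$ such that the following hold.*

*(a) If $m\le Q^{-C_0}d/\rho^4$, then*

$$
R\ge\tilde\Omega\big(m^{-1/(2B)}+(d/m)^{1/4}\big).
$$

*(b) If $m\ge Q^{C_0}d/\rho^4$, then on every batch in $\mathcal S_\rho$, with probability at least $0.9$, Algorithm 1 has error*

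$$
\tilde O\Big(\frac1\rho\sqrt{\frac dm}+\frac1{\rho^2\sqrt m}\Big).
$$

*(c) If $Q^{C_0}d/\rho^4\le m\le d^{B-1}$, then $R$ equals the rate in (b), up to the hidden factors.*

Substituting into the theorem, and using the trivial bound $R\le1$, gives the exact exponent on both sides of the threshold.

**Corollary 5.2 (The jump).** *Fix $\alpha>0$ and $\omega>1$. Let $B=\lceil\log d\rceil$, $\rho=d^{-\alpha}$ and $m=\lceil d^\omega\rceil$. Under Assumption 5.1,*

$$
\lim_{d\to\infty}\frac{\log(1/R)}{\log d}=
\begin{cases}
0,&\omega<1+4\alpha,\\[2pt]
\frac\omega2-\max\{\frac12+\alpha,\ 2\alpha\},&\omega>1+4\alpha.
\end{cases}
$$

*At $\omega=1+4\alpha$, the exponent jumps from $0$ to $\min\{\alpha,1/2\}$.*

For example, let $\rho=d^{-1/2}$. Just below width $d^3$, every attack has worst-case error at least $1/\operatorname{polylog}d$. Just above it, the optimal error is $\tilde\Theta(d^{-1/2})$. At this width the earlier lower and upper bounds are of order $1/d$ and $1$. A jump occurs already for $B=4$, where part (a) gives $\tilde\Omega(d^{-3/8})$.

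ReLU, which (1.1) also covers, behaves differently.

**Theorem 5.3 (ReLU).** *If $\sigma(z)=\max\{z,0\}$ and $m\ge Q^{C_0}d/\rho^3$, then $R=\tilde\Theta\big(\sqrt{d/(m\rho)}\big)$.*

**Remark 1.** The lower bounds hold even if the attacker knows the labels. The upper bound for ReLU uses an exponential-time search.

### 5.1 Proof Sketch

**Comparison of perturbed batches.** Given $W$, each perturbation in (4.2) adds a Gaussian vector to the $m$ preactivations. Its covariance has spectral norm about $\rho^2m/d$, which can be very large. The rows of the covariance, however, have norm only about $\rho^2\sqrt{m/d}$, which is small precisely below the threshold. The following proposition needs only the row norms.

**Proposition 5.4.** *Let $B,K\ge2$ be integers and let $\Lambda\ge1$. Let $\psi_1,\dots,\psi_m:\mathbb R^2\to\mathbb R$ be smooth, with*

$$
|\partial_t^a\partial_z^b\psi_j(t,z)|\le\Lambda^{a+b}\qquad\text{for }1\le a+b\le K+B.
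$$

*Let $Z_1,\dots,Z_B$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^m$, where every row of $\Sigma$ has norm at most $\kappa$. With $t_i$ as in (4.1), let $P_\phi$ be the law of $\Psi+\tau\xi$, where $\xi\sim N(0,I_m)$ is independent of the $Z_i$ and*

$$
\Psi_j=\sum_{i=1}^B\psi_j(t_i(\phi),Z_{ij}).
$$

*If $K\Lambda\delta\le1$ and $K^3\Lambda^2\kappa\le\tau/2$, then*

$$
\operatorname{TV}(P_0,P_{\pi/B})\le\frac{\pi\sqrt m}{\tau}\Big[(K\Lambda\delta)^B+2^{-K}\Big].
$$

To prove it, we differentiate the expectation of an arbitrary test in $\phi$ and integrate by parts repeatedly. Each step gains a factor proportional to $\kappa$. Apart from the remainder, every term contains a sum over the samples of one smooth function of $t_i$, and the matched power sums make it small.

**Local lower bounds.** The two terms of the optimal rate have separate causes. The first is the difficulty of finding the direction that separates two close samples. The second is the difficulty of detecting a rotation inside a known span.

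**Proposition 5.5.** *Let $\nu=2$ for activations satisfying the smoothness condition, and $\nu=3/2$ for ReLU. Then*

$$
R\ge cB^{-1/2}\min\big\{\rho^{1-\nu}\sqrt{d/m},\ (d/m)^{1/(2\nu)}\big\}.
$$

**Proposition 5.6.** *Under the smoothness condition, if $d/\rho^4\le m\le d^{B-1}$, then $R\ge\tilde\Omega(\rho^{-2}m^{-1/2})$.*

**Upper bounds.** In Algorithm 1, a sample that has a small but sufficient correlation with $V_t$ lies almost inside $V_{t+2}$. Linear independence prevents the remaining samples from cancelling in $T_1$, so the process cannot stall. For ReLU, the Hermite coefficients decay only polynomially. We can therefore use moments of order about $\rho^{-2}$, at which the tensor powers of the samples are almost orthogonal.

## 6 Conclusion and More Discussions

For tanh and sigmoid, the width condition of Wang et al. (2023) is an information-theoretic threshold. Their error bound can be improved by a factor $\min\{1/\pi_{\min},\sqrt d\}$, and for $m\le d^{B-1}$ by no more, up to the hidden factors.

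### 6.1 Discussions

**On learning two-layer networks.** The proofs pass through the regression model $Y=g_S(w)+\tau\xi$, in which the training inputs act as hidden neurons. The theorems therefore also describe the recovery of $B$ linearly independent neurons, with output weights $\mu_0\pm1$, from $m$ noisy Gaussian examples.

**On privacy.** Theorem 5.1(a) limits worst-case reconstruction guarantees. It does not make narrow networks private. On the hard batches the attacker can still learn averages of the samples.

### 6.2 Future Work

We locate the threshold only up to a factor $Q^{C}$. For fixed $B$, we do not determine the exact error below it. We also leave open the case of vanishing noise, and whether the ReLU rate can be reached in polynomial time.

## A Proofs

### A.1 Reduction to Regression

Here $\sigma$ need only be Lipschitz. If $\xi$ is independent of $(W,G,G')$, then conditioning and comparing two shifted Gaussians gives

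$$
\operatorname{TV}\big((W,G+\tau\xi),(W,G'+\tau\xi)\big)\le\mathbb E\|G-G'\|/(2\tau).\tag{A.1}
$$

If $G$ and $G'$ are functions of $W$, the KL divergence between these laws is $\mathbb E\|G-G'\|^2/(2\tau^2)$.

Put $r^*=\mu_0-1$ and $F(x)=(r^*\sigma(Wx),0)$, where the zero fills the first-layer block. For a unit vector $x$, write the gradient of the single sample $(x,1)$ as $F(x)+\mathcal E(x)$.

**Lemma A.1.** *For unit vectors $x,x'$, we have $\mathbb E\|\mathcal E(x)-\mathcal E(x')\|^2\le C(\|x-x'\|^2+1/m)$.*

*Proof.* The first-layer block of $\mathcal E(x)$ has norm at most $C|f(x)-1|/\sqrt m$. The other block is $\zeta(x)\sigma(Wx)$, where $\zeta(x)=f(x)-\mu_0$ is an average of $m$ independent centered variables.

The $L^4$ norms of $\zeta(x)$ and $\zeta(x)-\zeta(x')$ are at most $C/\sqrt m$ and $C\|x-x'\|/\sqrt m$. Those of $\|\sigma(Wx)\|$ and $\|\sigma(Wx)-\sigma(Wx')\|$ are at most $C\sqrt m$ and $C\sqrt m\|x-x'\|$. Expand the difference of the products and apply Cauchy–Schwarz. ∎

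Consequently, two batches $S,S'$ with all labels equal to $1$ satisfy

$$
\big(\mathbb E\|G-G'\|^2\big)^{1/2}\le\sqrt m\,\|g_S-g_{S'}\|_{L^2}+C\sum_i\|x_i-x_i'\|+\frac{CB}{\sqrt m}.\tag{A.2}
$$

The last term is at most $Cd^{-1/4}$.

**Lemma A.2.** *Let $m'\le cm/B^2$ with $c$ small. For every batch, the law of $(w_j,Y_j)_{j\le m'}$ is within total variation $0.01$ of the law of $m'$ independent draws from the model $Y=g_S(w)+\tau\xi$.*

*Proof.* Replacing each $r_i$ by $r_i^*=r_i-\zeta(x_i)$ changes these $m'$ gradient entries by a vector of expected norm at most $CB\sqrt{m'/m}$. Apply (A.1). ∎

### A.2 Proof of Proposition 5.4

**Step 1: Smoothing the test.** Fix a measurable $h:\mathbb R^m\to[-1,1]$ and put $H(y)=\mathbb E\,h(y+\tau\xi)$. For $J=(j_1,\dots,j_k)\in[m]^k$, write $\partial_J=\partial_{j_1}\cdots\partial_{j_k}$.

If $\alpha$ is the multi-index of $J$, then $\partial_JH(y)=\tau^{-k}\mathbb E[h(y+\tau\xi)\mathrm{He}_\alpha(\xi)]$. Each $\alpha$ arises from $k!/\alpha!$ tuples, and the polynomials $\mathrm{He}_\alpha/\sqrt{\alpha!}$ are orthonormal. Bessel's inequality gives, for every $y$,

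$$
\sum_{J\in[m]^k}(\partial_JH(y))^2\le k!\,\tau^{-2k}.\tag{A.3}
$$

**Step 2: Expansion.** Let $Z,Z'$ be independent $N(0,\Sigma)$ vectors and define

$$
\mathcal M\Gamma(z)=\int_0^1\mathbb E\,\Gamma\big(sz+\sqrt{1-s^2}\,Z'\big)\,ds .
$$

The Gaussian covariance identity (see Houdré et al., 1998) states that, for $C^1$ functions with bounded gradients,

$$
\operatorname{Cov}(\Gamma(Z),\Phi(Z))=\sum_{l,l'}\Sigma_{l'l}\,\mathbb E\big[(\mathcal M\partial_{l'}\Gamma)(Z)\,\partial_l\Phi(Z)\big].\tag{A.4}
$$

Define functions of $(t,z)\in\mathbb R\times\mathbb R^m$ recursively, with $\mathcal M$ acting on $z$:

$$
\Gamma_j(t,z)=\partial_t\psi_j(t,z_j),\qquad
\Gamma_{J,l}(t,z)=\partial_z\psi_l(t,z_l)\sum_{l'}\Sigma_{l'l}\,(\mathcal M\partial_{z_{l'}}\Gamma_J)(t,z).
$$

Put $\bar\Gamma_J(t)=\mathbb E\,\Gamma_J(t,Z)$. Apply (A.4) to $Z_i$ with the other vectors fixed, and then average over them:

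$$
\mathbb E[\Gamma_J(t_i,Z_i)\,\partial_JH(\Psi)]=\bar\Gamma_J(t_i)\,\mathbb E\,\partial_JH(\Psi)+\sum_l\mathbb E[\Gamma_{J,l}(t_i,Z_i)\,\partial_{J,l}H(\Psi)].
$$

With $\dot t_i=dt_i/d\phi$, the chain rule gives $\frac{d}{d\phi}\mathbb EH(\Psi)=\sum_{i,j}\dot t_i\,\mathbb E[\Gamma_j(t_i,Z_i)\partial_jH(\Psi)]$. Using the previous identity $K-1$ times yields

$$
\begin{aligned}
\frac{d}{d\phi}\mathbb EH(\Psi)={}&\sum_{k=1}^{K-1}\sum_{J\in[m]^k}\Big(\sum_i\dot t_i\,\bar\Gamma_J(t_i)\Big)\mathbb E\,\partial_JH(\Psi)\\
&+\sum_i\dot t_i\sum_{J\in[m]^K}\mathbb E[\Gamma_J(t_i,Z_i)\,\partial_JH(\Psi)].
\end{aligned}\tag{A.5}
$$

**Step 3: Size of the coefficients.** Define $M_j=\Lambda$ and, for $J\in[m]^k$,

$$
M_{J,l}=k\Lambda^2M_J\sum_{b=1}^k|\Sigma_{j_bl}|.
$$

We claim that for $k\le K$ and $0\le n\le K+B-k$, every partial derivative of $\Gamma_J$ in $(t,z)$ of total order $n$ is bounded in absolute value by $M_J(k\Lambda)^n$.

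For $k=1$ this is the hypothesis on $\psi_j$. For the induction step, note that $\Gamma_J$ depends on $z$ only through $z_{j_1},\dots,z_{j_k}$, since $\mathcal M$ preserves this property. So only $l'\in\{j_1,\dots,j_k\}$ contribute to $\Gamma_{J,l}$. Also, $\mathcal M$ does not increase the supremum of any partial derivative. By the Leibniz rule, a derivative of $\Gamma_{J,l}$ of order $n\le K+B-k-1$ is at most

$$
\sum_{a=0}^n\binom na\Lambda^{a+1}\,M_J(k\Lambda)^{n-a+1}\sum_{b=1}^k|\Sigma_{j_bl}|=M_{J,l}\big((k+1)\Lambda\big)^n .
$$

This proves the claim.

The row bound on $\Sigma$ gives $\sum_lM_{J,l}^2\le(k^2\Lambda^2\kappa)^2M_J^2$. Hence

$$
\Big(\sum_{J\in[m]^k}M_J^2\Big)^{1/2}\le\sqrt m\,\Lambda\,(K^2\Lambda^2\kappa)^{k-1}.
$$

Combine this with (A.3) by Cauchy–Schwarz, using $\sqrt{k!}\le K^{k-1}$ and $K^3\Lambda^2\kappa\le\tau/2$. For all $y$ and $k\le K$, we obtain

$$
\sum_{J\in[m]^k}M_J|\partial_JH(y)|\le\frac{\sqrt m\,\Lambda}{\tau}\,2^{1-k}.\tag{A.6}
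$$

**Step 4: Cancellation.** The first $B-1$ power sums of the $t_i$ are constant in $\phi$. Differentiating them shows that $\sum_i\dot t_i\,p(t_i)=0$ for every polynomial $p$ of degree at most $B-2$. Take $p$ to be the Taylor polynomial of $\bar\Gamma_J$ at $0$ of that degree. Step 3 with $n=B-1$, together with $|t_i|,|\dot t_i|\le\delta$, gives

$$
\Big|\sum_i\dot t_i\,\bar\Gamma_J(t_i)\Big|\le B\delta\,M_J(K\Lambda\delta)^{B-1}.
$$

Use this in the first line of (A.5), and $|\Gamma_J|\le M_J$ in the second. By (A.6),

$$
\Big|\frac d{d\phi}\mathbb EH(\Psi)\Big|\le\frac{2B\delta\Lambda\sqrt m}{\tau}\Big[(K\Lambda\delta)^{B-1}+2^{-K}\Big].
$$

Integrate over $[0,\pi/B]$, take the supremum over $h$ and divide by two. Since $\Lambda\delta\le K\Lambda\delta\le1$, the proposition follows. ∎

### A.3 Lower Bound Below the Threshold

We prove $R\ge\tilde\Omega(m^{-1/(2B)})$ when $m\le Q^{-C_0}d/\rho^4$. Since $m\ge d$, this hypothesis gives

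$$
\beta\le4Q^{-C_0/4},\qquad\beta^2\sqrt{m/d}\le16Q^{-C_0/2}.\tag{A.7}
$$

We use the batches (4.2) with

$$
K=\lceil\log_2m\rceil,\qquad\ell=C\sqrt{\log m},\qquad\Lambda=C\ell(K+B)^2,\qquad\delta=\frac{c\,m^{-1/(2B)}}{K\Lambda}.
$$

**The batches are admissible and far apart.** Call a draw *good* if all singular values of $[u_1,\dots,u_B]$ lie in $[1/2,2]$. This has probability at least $0.99$, because $B\le d^{1/4}$ and $d\ge d_0$. For a good draw, $\|\tilde x_i\|\le2$, so $\pi_{\min}\ge\beta/4=\rho$.

Project onto the first two coordinates. In a good batch with $\phi=0$, the projection of $x_B$ has angle $\delta$ and length at least $1/3$. With $\phi=\pi/B$, all projections have angles in $[-\delta,\delta\cos(\pi/B)]$. So any two good batches of different phases satisfy

$$
\operatorname{err}\ge\Delta:=c\delta B^{-5/2}=\tilde\Omega(m^{-1/(2B)}).
$$

**Simplifying the gradient.** Let $\tilde G=\sum_iF(\tilde x_i)+B\,\mathcal E(e_1)$. We have

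$$
\|x_i-\tilde x_i\|\le\big|\|\tilde x_i\|^2-1\big|=\beta^2\big|\|u_i\|^2-1\big|,
$$

whose mean is at most $\beta^2\sqrt{2/D}$. Also $\mathbb E\|x_i-e_1\|\le C(\delta+\beta)$. Since the batch is independent of $W$, Lemma A.1 gives

$$
\mathbb E\|G-\tilde G\|\le CB\big(\beta^2\sqrt{m/d}+\delta+\beta+m^{-1/2}\big).
$$

By (A.1) and (A.7), replacing $G$ by $\tilde G$ costs at most $0.01$ in total variation for each phase, when $C_0,d_0$ are large and $c$ is small.

**Applying Proposition 5.4.** With probability at least $0.99$, all entries of $W$ are at most $\ell$ in absolute value and $\|W\|\le3\sqrt m$. Fix such a $W$, and let $W'$ consist of its last $D$ columns.

The vector $B\,\mathcal E(e_1)$ is now a constant that does not depend on $\phi$. After subtracting it, the first-layer block of the observation is pure noise. The other block has law $P_\phi$, with

$$
\psi_j(t,z)=r^*\sigma\big(\sqrt{1-\beta^2}\,(w_{j1}\cos t+w_{j2}\sin t)+z\big),\qquad Z_i=\beta W'u_i,\qquad\Sigma=\frac{\beta^2}{D}W'W'^\top .
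$$

Every derivative of the argument of $\sigma$ is at most $2\ell$ in absolute value. By Faà di Bruno's formula, a derivative of $\psi_j$ of order $n\ge1$ is a sum of at most $n^n$ terms, each bounded by $|r^*|A^nn!(2\ell)^n$. For $n\le K+B$, this sum is at most $\Lambda^n$.

Each row of $\Sigma$ has norm at most

$$
\frac{\beta^2}{D}\cdot3\sqrt m\cdot\ell\sqrt D=3\ell\beta^2\sqrt{m/D}=:\kappa .
$$

By (A.7), $K^3\Lambda^2\kappa\le\tau/2$ for large $C_0$. Proposition 5.4 therefore gives

$$
\operatorname{TV}(P_0,P_{\pi/B})\le\frac\pi\tau\big(c^B+m^{-1/2}\big)\le0.01.
$$

In total, the actual observations under the two phases are within total variation $0.04$.

**Conclusion.** Suppose an attack had error less than $\Delta/2$ with probability $0.9$ throughout $\mathcal S_\rho$. Test whether its output is at distance less than $\Delta/2$ from some good batch of phase $0$. This test accepts with probability at least $0.89$ under phase $0$ and at most $0.11$ under phase $\pi/B$, a contradiction. Hence $R\ge\Delta/2$. ∎

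### A.4 Local Lower Bounds

All labels in this subsection equal $1$.

*Proof of Proposition 5.5.* Put

$$
\Delta=\max\{\rho,\tfrac12(d/m)^{1/(2\nu)}\}\le\tfrac12,\qquad s=c\,\Delta^{-\nu}\sqrt{d/m}\le4c .
$$

Choose $e^{\Omega(d)}$ unit vectors $v$ in $\operatorname{span}(e_{B+1},\dots,e_d)$ at pairwise distance at least $1/2$. For each, let $u=\sqrt{1-s^2}\,e_B+sv$ and form the batch

$$
\sqrt{1-\Delta^2}\,e_1+\Delta u,\qquad\sqrt{1-\Delta^2}\,e_1-\Delta u,\qquad e_2,\dots,e_{B-1}.
$$

Its least singular value is $\sqrt2\Delta\ge\rho$. Distinct batches satisfy $\operatorname{err}\ge\Delta s/(2\sqrt B)$.

Fix two batches $S,S'$. Set $a=\sqrt{1-\Delta^2}\,w^\top e_1$, $b=\Delta w^\top u$ and $b'=\Delta w^\top u'$. Then $g_S-g_{S'}=r^*(h(b)-h(b'))$, where $h(b)=\sigma(a+b)+\sigma(a-b)$.

- For smooth $\sigma$, we have $|h'(b)|\le C|b|$. Hence $\|g_S-g_{S'}\|_{L^2}^2\le C\Delta^4s^2$.
- For ReLU, $h(b)=a+\max\{|a|,|b|\}$, so $|h(b)-h(b')|\le|b-b'|\,\mathbf 1\{|a|\le|b|+|b'|\}$. The variable $a$ has bounded density and is independent of $(b,b')$. Hence $\|g_S-g_{S'}\|_{L^2}^2\le C\Delta^3s^2$.

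By (A.2), all pairwise KL divergences are at most $C(m\Delta^{2\nu}s^2+1)=C(c^2d+1)$. For small $c$ and $d\ge d_0$, Fano's inequality shows that no procedure identifies a uniformly chosen batch with probability above $1/2$. Thus $R\ge\Delta s/(4\sqrt B)$, which is the stated bound. ∎

*Proof of Proposition 5.6.* Put $\eta=\rho^{-2}m^{-1/2}\le d^{-1/2}$ and $\delta=c\eta/B^3$. For an odd integer $B'=2L+1\le B$ and a radius $\varrho\ge\rho$, consider the curve

$$
x(\theta)=\chi e_1+\varrho(\cos\theta\,e_2+\sin\theta\,e_3)+\rho\sum_{l=2}^L(\cos l\theta\,e_{2l}+\sin l\theta\,e_{2l+1}).
$$

Here $\chi>0$ makes $x(\theta)$ a unit vector, and $\chi\ge1/2$ in both cases below.

Let $S_\phi$ consist of $x(\phi+2\pi i/B')$ for $i\in[B']$, together with $e_{B'+1},\dots,e_B$. The $B$ nonzero rows of its data matrix are orthogonal and have norm at least $\rho$. So $S_\phi\in\mathcal S_\rho$.

Write $w^\top x(\theta)=a+u+v$, according to the three terms of $x(\theta)$. Then $a$ does not depend on $\theta$, while $u$ and $v$ are trigonometric polynomials of degrees $1$ and at most $L$.

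*Case 1: $\delta<\rho$.* Take $B'=3$, $\varrho=\rho$ and $\phi=\delta/\rho<1$. The quadratic Taylor polynomial of $u\mapsto\sigma(a+u)$ has the same sum over the three points for every phase. The remainder has derivative at most $Cu^2$. Hence

$$
\|g_{S_0}-g_{S_\phi}\|_{L^2}\le C\rho^2\delta\le Cc/\sqrt m .
$$

*Case 2: $\delta\ge\rho$.* Take the odd $B'\in\{B-1,B\}$, $\varrho=\delta$ and $\phi=\pi/B'$. Start from

$$
\sigma(a+u+v)=\sigma(a+u)+v\,\sigma'(a+u)+\tfrac12v^2\sigma''(a+u)+O(|v|^3).
$$

Expand the three coefficients in $u$ to degrees $2L$, $L$ and $0$, respectively. The resulting polynomial has trigonometric degree at most $2L<B'$, so its sum over the points does not depend on the phase. The remainder is at most

$$
C\big[(A|u|)^{2L+1}+L|v|(A|u|)^{L+1}+v^2|u|+|v|^3\big].
$$

The quantity $|v|(A|u|)^{L+1}$ is the geometric mean of $(A|u|)^{2L+1}$ and $Av^2|u|$. The Gaussians $u$ and $v$ have standard deviations $\delta$ and at most $\sqrt B\rho$. Using $\rho\le\delta$ and summing over the points,

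$$
\|g_{S_0}-g_{S_\phi}\|_{L^2}\le CB^3\big[(C\sqrt B\,\delta)^{B'}+\rho^2\delta\big]\le Cc/\sqrt m .
$$

The last step uses $B'\ge3$ and $\eta^{B'}\le d^{-(B-1)/2}\le m^{-1/2}$.

In both cases $\sum_i\|x_i-x_i'\|\le CB^{3/2}\delta\le Cc$. By (A.1) and (A.2), the two observations are within total variation $1/2$ when $c$ is small. In both cases the batches satisfy $\operatorname{err}\ge\delta/(CB^{3/2})$. The testing argument of Appendix A.3 gives $R\ge\tilde\Omega(\eta)$. ∎

Appendix A.3 and Proposition 5.5 prove Theorem 5.1(a). Propositions 5.5 and 5.6 prove the lower bound in Theorem 5.1(c). Proposition 5.5 also proves the lower bound in Theorem 5.3.

### A.5 Analysis of Algorithm 1

We prove Theorem 5.1(b), which also completes (c). By Lemma A.2, we may work in the regression model at a cost of $0.01$ in probability. There the blocks are independent, and Stein's lemma gives $\mathbb E\hat T_1=T_1$ and $\mathbb E\hat T^{(t)}=T_3$. Note that $r_0\le|r_i^*|\le2$, where $r_0=1-|\mu_0|$.

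**Concentration.** We use the following inequality of Tropp (2016). For independent centered symmetric $d\times d$ matrices $N_j$,

$$
\mathbb E\Big\|\sum_jN_j\Big\|\le C\sqrt{\log d}\,\Big\|\sum_j\mathbb EN_j^2\Big\|^{1/2}+C\log d\,\Big(\mathbb E\max_j\|N_j\|^2\Big)^{1/2}.
$$

For a fixed unit vector $v$, the slice of $Y_jH_3(w_j)$ is

$$
N_j=Y_j\big[(w_j^\top v)(w_jw_j^\top-I)-w_jv^\top-vw_j^\top\big].
$$

Hölder's inequality gives $\mathbb E\|N_ju\|^2\le CB^2d$ for every unit $u$. Gaussian tails give $\mathbb E\max_j\|N_j\|^2\le\tilde O(d^2)$. Since $n\ge d$, centering and applying the inequality gives

$$
\mathbb E\|\hat T^{(t)}(v)-T_3(v)\|\le\tilde O(\sqrt{d/m}).
$$

Direct variance bounds give $\mathbb E\|\hat T_1-T_1\|^2\le CB^2d/n$. Likewise, the contraction of $\hat T^{(t)}$ with three fixed unit vectors has variance at most $CB^2/n$.

Each subspace used with block $t$ is independent of that block and has dimension $O(B^2)$. By Markov's inequality, the following hold together with probability $0.99$, for some $\varepsilon=\tilde O(\sqrt{d/m})$:

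- $\hat T_1$ and all block matrices in step 2 are within $\varepsilon$ of their population versions.
- For all $v$, $\|\hat A_v-U^\top T_3(Uv)U\|\le\tilde O(m^{-1/2})\|v\|$.

Put $\gamma=2\varepsilon/(r_0\rho)$. For large $C_0$, the width condition gives $\gamma\le r_0\rho/(8B)$.

**Finding the span.** The population block matrix has rank at most $B$. By Weyl's inequality, its projection onto $U_t^\perp$ has norm at most $2\varepsilon$. Hence $\|P_{U_t}^\perp T_3(v)\|\le2\varepsilon$ for every unit $v\in V_{t-1}$.

Apply this matrix to the dual vector $x_i^*$, which satisfies $x_k^\top x_i^*=\mathbf 1\{k=i\}$ and $\|x_i^*\|\le1/\rho$. Maximizing over $v$ gives

$$
\|P_{V_{t-1}}x_i\|\cdot\|P_{U_t}^\perp x_i\|\le\gamma.\tag{A.8}
$$

Let $I_t=\{i:\|P_{V_t}x_i\|\ge2\gamma\}$. These sets increase with $t$. If $i\in I_t$, then (A.8) gives $\|P_{U_{t+1}}^\perp x_i\|\le1/2$, so $\|P_{V_{t+1}}x_i\|\ge1/2$. Using (A.8) again,

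$$
\|P_{U_{t'}}^\perp x_i\|\le2\gamma\qquad\text{for all }t'\ge t+2.\tag{A.9}
$$

Suppose $I_{t+2}=I_t\ne[B]$, and write $V=V_{t+2}$. Then $\|P_V^\perp x_i\|\le2\gamma$ for $i\in I_t$, and $\|P_Vx_i\|<2\gamma$ for $i\notin I_t$. Therefore

$$
\|P_V^\perp T_1\|\ge\Big\|\sum_{i\notin I_t}r_i^*x_i\Big\|-4B\gamma\ge r_0\rho/2>\varepsilon .
$$

This contradicts $\hat T_1\in V$. So $I_t$ grows every two rounds until it equals $[B]$, and $I_{2B}=[B]$. By (A.9), $\|x_i-UU^\top x_i\|\le2\gamma$ for all $i$.

**Recovering the samples.** Let $\bar x_i=U^\top x_i$ and $\bar X=U^\top X$. The least singular value of $\bar X$ is at least $\rho-2\gamma\sqrt B\ge\rho/2$. Thus

$$
\hat A_v=\bar X(D_v+E_v)\bar X^\top,\qquad D_v=\operatorname{diag}(r_i^*v^\top\bar x_i),\qquad\|E_v\|\le\eta\|v\|,
$$

where $\eta=\tilde O(\rho^{-2}m^{-1/2})$. For large $C_0$, we have $\eta\le cB^{-2}$.

Put $z_i=\bar x_i/(p^\top\bar x_i)$. By Gaussian tail and small-ball bounds, with probability at least $0.97$ we have, for all $i\ne k$,

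$$
\|p\|,\|q\|\le C\sqrt B,\qquad|p^\top\bar x_i|\ge c/B,\qquad|q^\top(z_i-z_k)|>s\|z_i-z_k\|.\tag{A.10}
$$

For $v\in\{q,q+se_1,\dots,q+se_B\}$, the matrix $\hat A_p^{-1}\hat A_v$ is then similar to

$$
(D_p+E_p)^{-1}(D_v+E_v)=\operatorname{diag}(v^\top z_i)+E,\qquad\|E\|\le\tilde O(\eta).
$$

Consider the discs of radius $B\|E\|$ around the numbers $v^\top z_i$. By Gershgorin's theorem, each connected component of their union contains as many eigenvalues as centers. So the eigenvalues can be matched to the centers with error at most $2B^2\|E\|$. Taking real parts and sorting both lists does not increase this error.

By (A.10), the numbers $v^\top z_i$ have the same order for all $B+1$ choices of $v$. After one relabeling, step 4 therefore gives $\|\hat z_i-z_i\|\le\tilde O(\eta)$. Since $\|z_i\|\ge1/\|p\|$, normalizing yields

$$
\min_\pm\|\hat x_i\pm x_i\|\le4\gamma+\tilde O(\eta)=\tilde O\Big(\frac1\rho\sqrt{\frac dm}+\frac1{\rho^2\sqrt m}\Big).
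$$

The total failure probability is at most $0.05$. ∎

### A.6 Upper Bound for ReLU

Here $\mu_0=(2\pi)^{-1/2}$, so $1/2\le|r_i^*|\le2$.

**Estimating $g_S$.** By Lemma A.2, we may use $n=\lfloor cm/B^2\rfloor$ independent regression samples. Choose $\mathcal N\subset\mathcal S_\rho$ that approximates every batch in $\mathcal S_\rho$ within $m^{-2}$ in each input, with the same labels. We can take $\log|\mathcal N|=\tilde O(d)$. By (A.1), we may assume $S\in\mathcal N$, at a further cost of $0.01$ in probability and $m^{-2}$ in error.

Output a maximizer $S'$ of the likelihood over $\mathcal N$. By Markov's inequality for the square root of the likelihood ratio, a fixed $S''$ is at least as likely as $S$ with probability at most

$$
\Big(\mathbb E_w\,e^{-(g_S-g_{S''})^2/(8\tau^2)}\Big)^n .
$$

A union bound gives $\mathbb E_w\min\{(g_S-g_{S'})^2,1\}\le\tilde O(d/m)$ with probability $0.99$. By Gaussian tails, values of $|g_S-g_{S'}|$ above $CB\sqrt{\log m}$ contribute at most $1/m$ to its second moment. Hence

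$$
\|g_S-g_{S'}\|_{L^2}\le\varepsilon=\tilde O(\sqrt{d/m}).
$$

**Choosing a high moment.** We use primes for the quantities of $S'$. The Hermite expansion gives

$$
\|g_S-g_{S'}\|_{L^2}^2=\sum_k\frac{\mu_k^2}{k!}\,\|T_k-T_k'\|_F^2 .
$$

For even $k\ge2$, we have $\mu_k=\mathrm{He}_{k-2}(0)/\sqrt{2\pi}$, so $\mu_k^2/k!\ge ck^{-5/2}$. Let $N=\lceil C\rho^{-2}\log m\rceil$. Averaging over even $k\in[N,2N]$, we find one with

$$
\|T_k-T_k'\|_F\le\gamma:=CN^{3/4}\varepsilon .
$$

The condition $m\ge Q^{C_0}d/\rho^3$ ensures $\gamma\le1/8$.

**Matching the samples.** Let $\operatorname{s}(x,x')=\sqrt{1-(x^\top x')^2}$, which is a metric on lines. Distinct samples of a batch in $\mathcal S_\rho$ satisfy $\operatorname{s}\ge\rho$. Moreover, $\operatorname{s}(x,x')\ge\rho/2$ implies $|x^\top x'|^{k-1}\le m^{-3}$.

Pairing $T_k-T_k'$ with $x_i^{\otimes k}$ gives

$$
\Big|\sum_l (r_l^*)'\,(x_i^\top x_l')^k\Big|\ge\tfrac12-\gamma-2Bm^{-3}\ge\tfrac13 .
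$$

So some $x_l'$ satisfies $\operatorname{s}(x_i,x_l')<\rho/2$. By the triangle inequality, this $l$ is unique, and different $i$ give different $l$. Relabel so that $l=i$. Then $|(r_i^*)'|\,(x_i^\top x_i')^k\ge1/4$.

Choose a unit vector $v\perp x_i$ with $v^\top x_i'=\operatorname{s}(x_i,x_i')$. The symmetrization of $v\otimes x_i^{\otimes(k-1)}$ has Frobenius norm $k^{-1/2}$. Pairing it with $T_k-T_k'$ gives

$$
\tfrac14\operatorname{s}(x_i,x_i')\le\gamma k^{-1/2}+4Bm^{-3}\le CN^{1/4}\varepsilon+4Bm^{-3}=\tilde O\big(\sqrt{d/(m\rho)}\big).
$$

Since $\min_\pm\|x_i\pm x_i'\|\le\sqrt2\operatorname{s}(x_i,x_i')$, this completes the proof of Theorem 5.3. ∎
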